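# Complete Crease-Free Two-Parameter Models with a Uniform Local Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local divergence information criterion (*LDiv.IC*) replaces the parameter count $k$ of the AIC by a trace that depends on a kernel. We ask when this trace equals $k$ times the weight of the kernel, for every kernel. The question is answered for $k=2$, on an arbitrary sample space. We assume that the densities are positive, that the Fisher metric $I_F$ is smooth and complete, and that the log-likelihoods are continuous in the parameter and $C^1$ outside closed sets of zero length. Up to sufficiency, such a model is determined by the Riemannian surface $(\Theta,2I_F)$. The surfaces that occur are exactly the round spheres and the complete simply connected surfaces with no conjugate points and curvature at least $-1$. The models are given explicitly. They form an infinite-dimensional class, in which Rao's score statistic always has the same exact distribution. The condition of zero length cannot be dropped.

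*AMS subject classification.* Primary 62B10; Secondary 62E10, 53B12.

*Keywords and phrases.* Local model selection, AIC, Fisher metric, Eikonal equation, Conjugate points, Laplace distribution, Busemann function.

## 1 Introduction

An information criterion adds a penalty for complexity to a measure of fit. In the criterion of Akaike (1973), the penalty is the number of parameters. It usually becomes a trace when the model is misspecified (Takeuchi, 1976) or when only part of the sample space is of interest. The latter setting was developed by Avlogiaris, Micheas and Zografos (2019), who weighted the power divergence of Basu et al. (1998) by a kernel.

Let $\{f_\theta:\theta\in\Theta\}$ be a $k$-parameter family of densities on a $\sigma$-finite measure space $(\mathcal X,\mathcal A,\mu)$, with score $u_\theta$ and Fisher information $I_F(\theta)$. A kernel is a probability density $h$ on $\mathcal X$. For an index $a>0$ and the maximum likelihood estimator $\hat\theta$, the *LDiv.IC* is

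$$n\int hf_{\hat\theta}^{1+a}d\mu-\Big(1+\frac1a\Big)\sum_{i=1}^nh(X_i)f_{\hat\theta}^a(X_i)+(1+a)\operatorname{tr}\{J^h(\hat\theta)I_F^{-1}(\hat\theta)\},$$

where $J^h(\theta)=\int hf_\theta^{1+a}u_\theta u_\theta^t\,d\mu$. The same trace with $a=0$ is the penalty of the local Akaike criterion. It can be written as

$$\operatorname{tr}\{J^h(\theta)I_F^{-1}(\theta)\}=\int hf_\theta^{1+a}\Lambda_\theta\,d\mu,\qquad \Lambda_\theta=u_\theta^tI_F^{-1}(\theta)u_\theta. \tag{1.1}$$

The function $\Lambda_\theta$ has mean $k$, and it describes how the parameter count is spread over the sample space.

The two models in the univariate simulations of Avlogiaris et al. (2019) show how uneven this spread can be. The exponential model with rate $\lambda$ has $\Lambda=(1-\lambda x)^2$, so its parameter is almost free of charge in a narrow window at $x=1/\lambda$. The log-normal model has $\Lambda=(1+z^4)/2$, where $z$ is the standardized value of $\log x$. In contrast, $\Lambda\equiv2$ for the Cauchy location-scale family. The same holds for the bivariate Laplace location family $e^{-\|x-\theta\|}/2\pi$, although the two families look unrelated. This suggests a question: *which models are charged for exactly their number of parameters in every window?*

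Both examples have geometric precedents. Cauchy densities are Poisson kernels of the hyperbolic plane (McCullagh, 1996; Ševera, 2023). Poisson kernels whose Fisher metric is a multiple of the underlying metric occur on rank one symmetric spaces (Besson et al., 1995) and on Damek–Ricci spaces. Itoh and Satoh (2021, Theorem 1.1) describe these results and a converse for Hadamard manifolds under a minimality assumption. For closed negatively curved surfaces, Yue (1991) and Knieper (1994) derived constant curvature from the constancy of the mass of the Patterson–Sullivan measures. On the Laplace side, the spherical version is due to Purkayastha (1991). Measures $\nu$ with $\int e^{-d(\theta,y)}\nu(dy)\equiv1$ are the weight measures of the theory of magnitude, and Willerton (2014) computed them for spheres and other homogeneous spaces.

All of this work starts from a given space. Here the sample space is arbitrary, and no symmetry or sign of curvature is assumed. Our aim is twofold. First, under conditions (C1)–(C3) below, we show that the geometry of a two-parameter model with a uniform penalty determines the model. Second, we find all the geometries that occur. The Cauchy and Laplace families turn out to be two members of a class indexed by Riemannian metrics, most of which have no symmetry.

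Section 2 defines uniform penalties and rules out exponential families. Section 3 states the classification, and Section 4 gives examples. Section 5 contains concluding remarks, and the proofs are collected in Section 6.

## 2 Uniform Local Penalties and the Exponential Family

Throughout, $\Theta$ is a connected smooth $k$-dimensional manifold without boundary, and $f_\theta>0$. Write $P_\theta$ for the distribution with density $f_\theta$, and $\ell_x(\theta)=\log f_\theta(x)$. We use the following conditions.

**(C1)** Each $\ell_x$ is continuous on $\Theta$, and is $C^1$ outside a closed set $S_x$ of zero length (one-dimensional Hausdorff measure). For each $\theta$, we have $\theta\notin S_x$ for almost all $x$.

**(C2)** $I_F(\theta)$ is finite, positive definite and infinitely differentiable.

**(C3)** The Riemannian metric $I_F$ is complete.

Condition (C1) allows a log-likelihood to have corners, such as the tip of a cone, but no creases along curves. Condition (C3) prevents the parameter space from being cut short.

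We say that the model has a *uniform local penalty* if, for some $a\ge0$,

$$\operatorname{tr}\{J^h(\theta)I_F^{-1}(\theta)\}=k\int hf_\theta^{1+a}d\mu\quad\text{for all }\theta\text{ and all kernels }h. \tag{2.1}$$

**Proposition 1.** *Under (C1) and (C2), the following are equivalent.*

*(i) The model has a uniform local penalty.*

*(ii) For every $\theta$, $\Lambda_\theta=k$ almost everywhere.*

*(iii) For every $\theta$, $\Lambda_\theta\le k$ almost everywhere.*

The property therefore does not depend on $a$, on $\mu$ or on the parametrization. By (iii), it also says that the self-standardized gross-error sensitivity of maximum likelihood (Hampel et al., 1986) takes its least possible value $\sqrt k$.

**Proposition 2.** *No minimal exponential family, with natural parameter ranging over a nonempty open subset of $R^k$, has a uniform local penalty.*

Both propositions are proved in Section 6.1.

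## 3 Classification of Two-Parameter Models

Let $k=2$, and give $\Theta$ the metric $g=2I_F$. Its distance, area, Gaussian curvature, gradient and Laplacian are denoted by $d$, $dA$, $K$, $\nabla$ and $\Delta$. Suppose that the penalty is uniform. Apply Proposition 1 on a countable dense set of parameters and use continuity. After a null set of $x$ is discarded, we obtain

$$|\nabla\ell_x|=1\ \text{ on }\Theta\setminus S_x,\qquad \int d\ell_x\otimes d\ell_x\,f_\theta(x)\,d\mu(x)=\tfrac12g. \tag{3.1}$$

Geodesics have unit speed. A *pole* is a point from which every geodesic is minimizing for all time, and a *line* is a geodesic that is minimizing on all of $R$. The first lemma describes the solutions of the first equation in (3.1).

**Lemma 1.** *Let $b$ be a continuous function on a complete surface. Suppose that $b$ is $C^1$, with $|\nabla b|=1$, outside a closed set of zero length. Then $b$ is 1-Lipschitz and one of the following holds.*

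*(a) $b$ is $C^1$ everywhere, $\nabla b$ is locally Lipschitz, and its integral curves are lines.*

*(b) $b=\text{const}\pm d(\cdot,y)$ for a pole $y$.*

*(c) $b=\text{const}-d(\cdot,y)$, and all geodesics from $y$ are minimizing until they meet at one point $y'$. The surface is then a topological sphere.*

Euclidean versions are due to Jabin et al. (2002) and Caffarelli and Crandall (2010), and the sign argument in our proof comes from the former. Let $Z(b)$ be the set of *cone points* of $b$. In the three cases it is $\emptyset$, $\{y\}$ and $\{y,y'\}$, respectively.

**Lemma 2.** *For $b$ as in Lemma 1 and every smooth compactly supported $\varphi$,*

$$\int e^b\{\nabla^2\varphi(\nabla b,\nabla b)-2\Delta\varphi+(1+K)\varphi\}\,dA=2\pi\sum_{y\in Z(b)}e^{b(y)}\varphi(y). \tag{3.2}$$

This is a weighted form of the Riccati equation integrated by Hopf (1948). Averaging it over the observations shows that the curvature measures the density of cone points.

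**Proposition 3.** *If a two-parameter model satisfies (C1)–(C3) and has a uniform local penalty, then*

$$\frac{1+K}{2\pi}\,dA=\int\sum_{y\in Z(\ell_x)}f_y(x)\,\delta_y\;d\mu(x) \tag{3.3}$$

*as measures on $\Theta$. In particular, $K\ge-1$.*

These three statements are proved in Sections 6.2 and 6.3.

We next define the models that appear in the classification. Let $C_\theta$ be the circle of unit vectors at $\theta$, and let $\sigma_\theta$ be its uniform distribution. For a unit vector $\xi$, let $\gamma_\xi$ be the geodesic with initial velocity $\xi$. Let $j_\xi$ solve the Jacobi equation $j''+K(\gamma_\xi)j=0$, with $j(0)=0$ and $j'(0)=1$. Put

$$w_t(\xi)=e^{-t}\{j_\xi'(t)+j_\xi(t)\}=1-\int_0^t\{1+K(\gamma_\xi(r))\}\,j_\xi(r)\,e^{-r}dr. \tag{3.4}$$

If $K\ge-1$ and $\xi$ is based at a pole, then $j_\xi>0$ on $(0,\infty)$, so $w_t(\xi)$ decreases to a limit $w(\xi)$. Since $(e^tj_\xi)'=e^{2t}w_t$, this limit lies in $[0,1]$.

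A surface is of *type I* if it is complete and simply connected, has no conjugate points, and satisfies $K\ge-1$. All its points are then poles. Fix a point $o$, and for $\xi\in C_o$ let $B_\xi(\theta)=\lim_{t\to\infty}\{d(\theta,\gamma_\xi(t))-t\}$ be the Busemann function. The *canonical model* has as sample space the disjoint union of $\Theta$ and $C_o$, and is given by

$$P^*_\theta(dy)=e^{-d(\theta,y)}\,\frac{1+K(y)}{2\pi}\,dA(y),\qquad P_\theta^*(d\xi)=e^{-B_\xi(\theta)}\,w(\xi)\,\sigma_o(d\xi). \tag{3.5}$$

No normalizing constant appears. That the total mass is one is part of the theorem.

A surface is of *type II* if it is a round sphere, of any radius $R$. Its canonical model is the spherical Laplace family

$$P_\theta^*(dy)=\frac{1+R^{-2}}{2\pi(1+e^{-\pi R})}\,e^{-d(\theta,y)}\,dA(y). \tag{3.6}$$

The main result can now be stated.

**Theorem 1.** *(i) Suppose that a two-parameter model satisfies (C1)–(C3) and has a uniform local penalty. Then $(\Theta,2I_F)$ is of type I or II, and there is a sufficient statistic whose distribution under $P_\theta$ is $P_\theta^*$, for every $\theta$. Moreover, $\nabla\ell_X(\theta)$ has distribution $\sigma_\theta$ under $P_\theta$.*

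*(ii) Conversely, let $(\Theta,g)$ be any smooth surface of type I or II. Its canonical model is a family of probability distributions that satisfies (C1)–(C3), has a uniform local penalty, and has $2I_F=g$.*

The proof is given in Sections 6.4–6.6.

**Remark 1.** For the models of Theorem 1, the penalty of the *LDiv.IC* is $2(1+a)\int hf_{\hat\theta}^{1+a}d\mu$, which involves no derivatives and no matrix inversion. The theorem concerns this penalty as defined in (1.1). It does not rederive the criterion's asymptotic justification under (C1).

**Remark 2.** The definition constrains only the length of the score, but the theorem also determines its direction. Rao's statistic for a sample of size $n$ is therefore distributed exactly as $\frac2n\|\xi_1+\dots+\xi_n\|^2$, where the $\xi_i$ are independent and uniform on the unit circle. One table of quantiles gives exact confidence regions in every model of the class.

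## 4 Examples

*4.1. Constant curvature.* If $K=-\kappa^2$ with $0\le\kappa<1$, then $w=0$, and (3.5) is the density $(1-\kappa^2)e^{-d(\theta,y)}/2\pi$. The case $\kappa=0$ is the bivariate Laplace family. If $K=-1$, then $w=1$ and $e^{-B_\xi}$ is the Poisson kernel, so (3.5) is the Cauchy family written on the circle. By (3.3), this is the only member of the class without cone points.

*4.2. Variable curvature.* For $0\le\varepsilon\le1$, take the metric $dr^2+j(r)^2d\alpha^2$ on the plane, where

$$j(r)=\varepsilon r+(1-\varepsilon)\sinh r.$$

Then $-1\le K\le0$ and $(1+K)\,dA=\varepsilon r\,dr\,d\alpha$, while $w=1-\varepsilon$ at the origin. When $\theta$ is the origin, the observation is bivariate Laplace with probability $\varepsilon$, and is otherwise uniform on the circle at infinity. This path joins the Cauchy family to the Laplace family.

Every compactly supported perturbation of the plane of curvature $-1/2$ that is small in $C^2$ is also of type I. The class is therefore infinite-dimensional.

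*4.3. Models with creases.* Both conclusions of Theorem 1(i), on the model and on the surface, can fail if $S_x$ may contain curves.

The family $\frac14\exp(-|x_1-\theta_1|-|x_2-\theta_2|)$ has $\Lambda=2$ and a flat Fisher metric. Its score takes only four values, so it does not reduce to the canonical model.

For the second failure, let $\mu$ be the law of a homogeneous Poisson process $\Pi$ on the hyperbolic plane of curvature $-4$. Take $f_\theta(\Pi)$ proportional to $e^{-d(\theta,\Pi)}$. By invariance, the normalizing constant does not depend on $\theta$, and the score is a uniformly distributed unit vector. The penalty is therefore uniform, although $2I_F$ has curvature $-4$. The creases here are the edges of the Voronoi cells.

## 5 Conclusions

Under (C1)–(C3), we have found all two-parameter models for which the local penalty counts parameters in every window. Up to sufficiency, they correspond one-to-one to the surfaces of types I and II.

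Two problems remain. The first is to describe the models with creases. The second is the case $k\ge3$, where examples such as the density proportional to $e^{-\|x-\theta\|}$ on $R^k$ exist. Our argument does not extend to that case, because it relies on the area element along a geodesic solving a scalar second-order linear equation.

## 6 Proofs

### 6.1. Proof of Propositions 1 and 2

By (1.1), statement (ii) implies (i). Conversely, suppose that $\Lambda_\theta>k$ on a set of positive measure. Choose a subset of finite positive measure on which $f_\theta$ and $\Lambda_\theta$ are bounded. The uniform density on that subset violates (2.1), so (i) implies (iii). Since $\int\Lambda_\theta f_\theta\,d\mu=k$, (iii) implies (ii).

For Proposition 2, let $C$ be the cumulant function and $T$ the natural statistic. Then $u_\theta=T-\nabla C$ and $I_F=\nabla^2C$, in the natural coordinates. If the penalty were uniform, then for almost every $x$ we would have $\Lambda_\theta(x)=k$ for all $\theta$. Differentiating in the direction $z=I_F^{-1}u_\theta$ gives

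$$0=-2k-\sum_{i,j,l}C_{ijl}z_iz_jz_l,$$

where the $C_{ijl}$ are the third derivatives of $C$. These are also the third moments of $u_\theta$. The expectation of the sum is therefore the squared norm of the tensor $(C_{ijl})$ in the Fisher metric. This is nonnegative, a contradiction. ∎

### 6.2. Proof of Lemma 1

We use the following standard fact.

**(R)** Let $b$ be 1-Lipschitz. Suppose that every point is the midpoint of a geodesic segment of length 2 along which $b$ increases at unit rate. Then $b$ is $C^1$, $|\nabla b|=1$, and $\nabla b$ is locally Lipschitz.

Indeed, take points $p$ and $q$ of the segment at a small distance before and after its midpoint. Then

$$b(q)-d(\cdot,q)\le b\le b(p)+d(\cdot,p),$$

with equality at the midpoint. So $b$ is locally both semiconvex and semiconcave, and hence is $C^{1,1}$ (Cannarsa and Sinestrari, 2004, Corollary 3.3.8).

Let $S$ be the exceptional set, and call the other points *regular*. Regular points are dense on every geodesic. Within the injectivity radius of a regular point $p$, radial projection maps $S$ to a null set of directions. Almost all geodesic segments from $p$ that are shorter than this radius therefore miss $S$. It follows that $b$ is 1-Lipschitz, and that removing $S$ does not disconnect a connected open set.

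An integral curve of $\nabla b$ has unit speed and raises $b$ at unit rate, so it is a minimizing geodesic. Call a complete geodesic a *characteristic* if it is tangent to $\pm\nabla b$ at some regular point.

*Step 1. A characteristic is tangent to $\pm\nabla b$ at all its regular points.* Along a geodesic segment that misses $S$, the field $\nabla b$ is tangent either everywhere or nowhere. Its normal component thus has constant sign.

Let $\gamma$ be tangent to $\pm\nabla b$ at the regular point $p=\gamma(0)$. Let $\gamma(t)$ be regular, with $|t|$ below the injectivity radius at $p$. Rotate the segment from $p$ to $\gamma(t)$ about $p$ by small positive and negative angles, chosen so that the new segments miss $S$. The normal components along these two segments have opposite signs at $p$, and hence also at the far ends. Letting the angles tend to zero shows that the normal component vanishes at $\gamma(t)$. Repeating the argument covers all of $\gamma$.

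Consequently, a limit of characteristics is a characteristic, and every point lies on one.

*Step 2. Suppose that two characteristics cross transversally at $z$. Then $b=b(z)\pm d(\cdot,z)$ within the injectivity radius of $z$.* The directions at $z$ of characteristics form a closed set. We show that this set is also open.

Let $\gamma$ be a characteristic through $z$, and let $\tilde\gamma$ be another one, transversal to it at $z$. Choose a regular point $p\ne z$ of $\gamma$ close to $z$. Let $q$ range over a short arc of regular points through $p$, transversal to $\gamma$. The characteristic through $q$ crosses $\tilde\gamma$ transversally at a point $z(q)$, which depends continuously on $q$ and satisfies $z(p)=z$. By Step 1, $z(q)\in S$. Since $S$ contains no arc, $z(q)=z$ for all $q$. The geodesics from $z$ to the points $q$ are thus characteristics, and they fill a neighbourhood of the direction of $\gamma$.

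Hence all geodesics through $z$ are characteristics. At the regular points of the punctured ball, $\nabla b=\pm\nabla d(\cdot,z)$. The sign is constant by connectedness, which proves the claim.

Call such a point $z$ a cone point. Cone points form a closed discrete set, because the injectivity radius is locally bounded below.

*Step 3. The function $b$ is $C^1$ away from the cone points.* Exactly one characteristic direction, up to sign, passes through any other point. By closedness, these directions form a continuous line field. Orient this field on a small disc. At the regular points of the disc it equals $\pm\nabla b$, with constant sign. The Lipschitz function $b$ thus has a gradient that agrees almost everywhere with a continuous field, so $b$ is $C^1$.

*Step 4. Conclusion.* If there are no cone points, the integral curves of $\nabla b$ are lines, and (R) gives (a).

Otherwise, changing the sign of $b$ if necessary, let $y$ be a cone point that is a local maximum. Each geodesic from $y$ is an integral curve of $-\nabla b$ until it meets another cone point. If none of them does, we have (b).

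Suppose that one of them first meets a cone point $y'$, at time $L$. Then $y'$ is a local minimum and $L=b(y)-b(y')$. The set of directions $\xi\in C_y$ with $\gamma_\xi(L)=y'$ is closed. Along each such geodesic $b$ falls at unit rate, so no cone point is met earlier. Nearby geodesics therefore enter the ball about $y'$ in which the integral curves are radial, and they reach $y'$ at time $L$. The set is thus open as well, so it is all of $C_y$. This is (c), whose form is preserved when $b$ changes sign and $y,y'$ are exchanged. ∎

### 6.3. Proof of Lemma 2 and Proposition 3

Away from $Z(b)$, the unit field $v=\nabla b$ is locally Lipschitz and satisfies $\nabla_vv=0$. Put $\kappa=\operatorname{div}v$ and $F=e^b$.

In a local oriented orthonormal frame $(e_1,e_2)$, write $v=e_1\cos\alpha+e_2\sin\alpha$, with $\alpha$ Lipschitz. Let $v^\perp$ be the rotation of $v$ by a right angle. The one-form $\langle\nabla v,v^\perp\rangle=d\alpha+\langle\nabla e_1,e_2\rangle$ has distributional exterior derivative $-K\,dA$. This form vanishes on $v$ and equals $\kappa$ on $v^\perp$. Hence $\operatorname{div}(\kappa v)=-K$, and therefore

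$$\operatorname{div}(Fv)=F(1+\kappa),\qquad\operatorname{div}\{F(1-\kappa)v\}=F(1+K). \tag{6.1}$$

Remove discs of radius $\epsilon$ about the cone points. Since $\nabla^2\varphi(v,v)=v(v\varphi)$, integration by parts gives, over the remaining region,

$$\int F\{\nabla^2\varphi(v,v)-2\Delta\varphi\}\,dA=\int F(1-\kappa)\,v\varphi\,dA+O(\epsilon).$$

By (6.1), adding $\int F(1+K)\varphi\,dA$ leaves only the flux of $\varphi F(1-\kappa)v$ into the discs.

Near a cone point $y$, in polar coordinates, $v=\pm\partial_r$ and $\kappa=\pm r^{-1}+O(r)$. For either sign the flux tends to $2\pi F(y)\varphi(y)$. This proves (3.2).

Now take $b=\ell_x$ and integrate over $x$. The integrand on the left of (3.2) is bounded by a constant times $f_\theta(x)$, so Fubini's theorem applies. By (3.1), the left side becomes

$$\int\{-\tfrac32\Delta\varphi+(1+K)\varphi\}\,dA=\int(1+K)\varphi\,dA.$$

This is (3.3). ∎

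### 6.4. Proof of Theorem 1(i) for noncompact $\Theta$

Case (c) of Lemma 1 cannot occur. The observations with $\ell_x=\text{const}+d(\cdot,y)$ form a null set, by Fatou's lemma as $\theta$ tends to infinity.

Thus $\mathcal X$ splits into two parts. On $\mathcal X_\infty$, case (a) holds. On $\mathcal X_0$, we have $f_\theta(x)=f_{y(x)}(x)\,e^{-d(\theta,y(x))}$ for a pole $y(x)$. By (3.3),

$$P_\theta\{X\in\mathcal X_0,\ y(X)\in dy\}=e^{-d(\theta,y)}\,\frac{1+K(y)}{2\pi}\,dA(y). \tag{6.2}$$

The set of poles is closed, so every point of $U=\{K>-1\}$ is a pole.

If $U$ is empty, then $\mathcal X_0$ is null, and we lift the model to the universal cover, which is the hyperbolic plane. The argument below identifies the lifted model with the Cauchy family. That family is identifiable, so the covering is trivial.

We may therefore assume that $\Theta$ has a nonempty open set $V$ of poles, with $V=U$ if $U\ne\emptyset$. In particular, $\Theta$ is simply connected.

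Let $\rho_\theta$ be the sub-probability law of $\nabla\ell_X(\theta)$ on the event $\{X\in\mathcal X_\infty\}$, under $P_\theta$. On $\mathcal X_0$, the score points from $\theta$ towards $y(X)$. If $\theta$ is a pole, then polar coordinates, (3.4) and (6.2) show that its law on that event is $(1-w)\sigma_\theta$. Hence

$$\rho_\theta(C_\theta)=\int w\,d\sigma_\theta\quad\text{at every pole }\theta. \tag{6.3}$$

On the unit tangent bundle, put $M=\int\rho_\theta\,dA(\theta)$ and $\lambda=\int\sigma_\theta\,dA(\theta)$. The Liouville measure $\lambda$ is invariant under the geodesic flow $G_t$.

*Step 1. $M\le\lambda$.* Let $x\in\mathcal X_\infty$ and $\xi=\nabla\ell_x(\theta)$. Let $z=\gamma_\eta(t)$, with $\eta\in C_\theta$. Since $\ell_x$ is 1-Lipschitz,

$$\ell_x(z)\ge\ell_x(\theta)+T-d(z,\gamma_\xi(T)).$$

The geodesic $\gamma_\xi$ is minimizing and $K\ge-1$. Toponogov's hinge theorem (Cheeger and Ebin, 1975, Theorem 2.2) therefore gives

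$$\cosh d(z,\gamma_\xi(T))\le\cosh t\cosh T-\langle\xi,\eta\rangle\sinh t\sinh T.$$

Letting $T\to\infty$ and integrating over $\mathcal X_\infty$, we obtain

$$1\ge\int_{\mathcal X_\infty}f_z\,d\mu\ge\int\frac{\rho_\theta(d\xi)}{\cosh t-\langle\xi,\eta\rangle\sinh t}.$$

The right side is the Poisson integral of $\rho_\theta$ at the point $\tanh(t/2)\,\eta$ of the unit disc. Letting $t\to\infty$ gives $\rho_\theta\le\sigma_\theta$.

*Step 2. $M=w\lambda$ over $V$.* For $x\in\mathcal X_\infty$, let $\Phi_t(\theta)=\exp_\theta\{t\nabla\ell_x(\theta)\}$ be the flow of $\nabla\ell_x$. It is locally bi-Lipschitz. It multiplies $f_\theta(x)$ by $e^t$ and transports $\nabla\ell_x$ by $G_t$.

At each $\theta$ where $\nabla\ell_x$ is differentiable, the Jacobian $D_t=D_t(x,\theta)$ of $\Phi_t$ solves the Jacobi equation along the orbit, with $D_0=1$. It never vanishes, because $\Phi_{-t}$ is a locally Lipschitz inverse. The ratio $\kappa=D'/D$ satisfies $\kappa'\le1-\kappa^2$, and would blow up if it fell below $-1$. So $D'\ge-D$, and $e^tD_t$ is nondecreasing.

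Let $\xi=\nabla\ell_x(\theta)$ with $\theta\in V$, and let $t\ge0$. Constancy of the Wronskian gives

$$1=j_\xi'D_t-j_\xi D_t'\le(j_\xi'+j_\xi)D_t=w_t(\xi)\,e^tD_t. \tag{6.4}$$

For measurable $\psi\ge0$, the change of variables formula, Step 1 and the invariance of $\lambda$ give

$$\int_{\mathcal X_\infty}\!\int\psi(\nabla\ell_x(\theta))\,e^tD_t\,f_\theta(x)\,dA\,d\mu=\int\psi\circ G_{-t}\,dM\le\int\psi\,d\lambda. \tag{6.5}$$

Let $\psi$ be bounded and compactly supported over $V$. Apply (6.5) to $\psi w_t$ and use (6.4). This yields $\int\psi\,dM\le\int\psi w_t\,d\lambda$. Letting $t\to\infty$ gives $M\le w\lambda$ over $V$. By (6.3), the two measures have the same projection on $V$, so they are equal there.

*Step 3. There are no conjugate points.* Let $O$ be the open set of unit vectors over $U$ whose complete geodesic contains a pair of conjugate points. A geodesic that avoids $U$ has no such pair, so it suffices to prove that $O$ is empty.

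Gradient curves of the $\ell_x$, for $x\in\mathcal X_\infty$, are lines. Hence $M(O)=0$, and Step 2 shows that $w=0$ almost everywhere on $O$. If $O\neq\emptyset$, Fubini's theorem gives $\xi\in O$ with $w(G_t\xi)=0$ for almost all small $t$.

Suppose that $\gamma_\xi$ returned to $U$ at arbitrarily large times. Every bounded segment of it would then lie inside a ray from a pole, and would have no conjugate points. So $K(\gamma_\xi(s))=-1$ for all large $s$.

The equality $w(G_t\xi)=0$ now says that the Jacobi solution vanishing at $t$ is eventually a multiple of $e^{-s}$. Two small values $t_1\ne t_2$ therefore give proportional solutions. This makes $\gamma_\xi(t_2)$ conjugate to the pole $\gamma_\xi(t_1)$, a contradiction.

Thus $\Theta$ is of type I, and Step 2 applies with $V=\Theta$. The full law of $\nabla\ell_X(\theta)$ is then $w\sigma_\theta+(1-w)\sigma_\theta=\sigma_\theta$ for almost every $\theta$. This law is weakly continuous in $\theta$, by (C1) and the bound $f_{\theta'}\le e^{d(\theta,\theta')}f_\theta$. So it equals $\sigma_\theta$ for every $\theta$. Subtracting the contribution of $\mathcal X_0$ gives

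$$\rho_o=w\,\sigma_o. \tag{6.6}$$

*Step 4. For almost every $x\in\mathcal X_\infty$, $\ell_x-\ell_x(o)=-B_\xi$, where $\xi=\nabla\ell_x(o)$.* By (6.5) and monotone convergence, $\sup_{t\ge0}e^tD_t(x,\cdot)$ is locally integrable for almost every $x$. Fix such an $x$. The area of $\Phi_t(E)$ then tends to zero for every compact set $E$.

The level set $\Gamma$ of $\ell_x$ through $o$ is a $C^1$ curve. It is connected, since the flow retracts $\Theta$ onto it. Given $\theta$, put $s=\ell_x(\theta)-\ell_x(o)$ and $p=\Phi_{-s}(\theta)\in\Gamma$. Let $\Gamma_0\subset\Gamma$ be a compact arc from $o$ to $p$, and let $E=\bigcup_{0\le r\le1}\Phi_r(\Gamma_0)$. By the coarea formula,

$$\int_t^{t+1}\operatorname{length}\Phi_r(\Gamma_0)\,dr=\operatorname{area}\Phi_t(E)\longrightarrow0.$$

Therefore $\liminf_{r\to\infty}d(\Phi_r(o),\Phi_r(p))=0$. Now $\Phi_r(o)=\gamma_\xi(r)$, and $d(\theta,\Phi_r(p))=r-s$ for $r\geq s$. It follows that $B_\xi(\theta)=-s$.

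Finally, define $T=y(X)$ on $\mathcal X_0$ and $T=\nabla\ell_X(o)$ on $\mathcal X_\infty$. The ratio $f_\theta/f_o$ equals $e^{d(o,T)-d(\theta,T)}$ on the first set and $e^{-B_T(\theta)}$ on the second, so $T$ is sufficient. By (6.2) and (6.6), its distribution is (3.5). ∎

### 6.5. Proof of Theorem 1(i) for compact $\Theta$

Every $\ell_x$ is now in case (c), so $\Theta$ is a topological sphere. By the Gauss–Bonnet theorem, $U=\{K>-1\}$ is nonempty.

Let $W$ be the set of $y$ for which some $y'$ makes $d(y,\cdot)+d(\cdot,y')$ a constant $L_y$. This set is closed and contains all cone points. By (3.3), it contains $U$. For $y,z\in W$,

$$2L_y=d(y,z)+d(z,y')+d(y,z')+d(z',y')=2L_z.$$

So $L_y$ has a common value $L$, and

$$d(y',z')=L-d(y,z')=d(y,z).$$

Every geodesic from $y\in W$ is minimizing up to $y'$. Indeed, a short initial segment followed by a shortest path to $y'$ has length $d(y,y')$, and so has no corner.

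The involution $y\mapsto y'$ preserves distances on the open set $U$. By invariance of domain and the Myers–Steenrod theorem, it is a Riemannian isometry there. It thus maps $U$ onto $U$ and preserves $K$. Since $K=-1$ outside $U$, the curvature along every geodesic has period $L$.

Suppose that a geodesic $\gamma$ meets $U$. For $t$ in an interval, the Jacobi solution vanishing at $t$ has zero set $t+L\mathbb Z$. The shift by $L$ acts on the two-dimensional space of solutions, and each of these solutions is an eigenvector. There are infinitely many eigendirections, so the shift is a scalar. Every solution that vanishes at a time $s$ therefore vanishes at $s+L$. By Sturm's separation theorem, it has no zero in between.

If $\gamma_\xi$ avoids $U$, then $j_\xi=\sinh$. The nonempty open set $\{\xi:\gamma_\xi\text{ meets }U\}$ thus equals the closed set $\{\xi:j_\xi(L)=0\}$. By connectedness it contains every unit vector. So the first conjugate point along every geodesic lies at distance $L$. Green (1963) proved that a complete orientable surface with this property is a round sphere. Its radius is $R=L/\pi$.

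Let $y(x)$ be the maximum point of $\ell_x$. Let $\nu$ be the image of $f_{y(x)}(x)\,d\mu(x)$ under $y$, and let $\nu'$ be the antipodal image of $\nu$. Formula (3.3) reads

$$\nu+e^{-L}\nu'=\frac{1+R^{-2}}{2\pi}\,dA.$$

Applying the antipodal map and subtracting gives $\nu=\nu'$. Hence the sufficient statistic $y(X)$ has distribution (3.6). The score is uniform by symmetry. ∎

### 6.6. Proof of Theorem 1(ii)

For type II, integration in polar coordinates shows that (3.6) has mass one. Its score is a uniformly distributed unit vector, so $I_F=g/2$ and $\Lambda=2$.

For type I, we use the limiting method of Patterson (1976), on the compactification by distance functions as in Ledrappier and Wang (2010). For $c>1$, put

$$Q^c_\theta(dy)=e^{-c\,d(\theta,y)}\,\frac{c^2+K(y)}{2\pi}\,dA(y).$$

Since $0\le w_t\le1$, we have $0\le j_\xi\le\sinh r$ and $0\le j'_\xi+j_\xi\le e^r$. Along each geodesic from $\theta$, the Jacobi equation then gives

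$$\int_0^\infty(c^2+K)\,j_\xi\,e^{-cr}dr=\Big[-e^{-cr}(j_\xi'+cj_\xi)\Big]_0^\infty=1.$$

So $Q_\theta^c$ is a probability measure, under which the direction from $\theta$ to $y$ is uniform.

Let $b_y=d(o,y)-d(\cdot,y)$. Let $\mathcal H$ be the closure of $\{b_y:y\in\Theta\}$ under locally uniform convergence. This is a compact metrizable space.

An element of $\mathcal H$ that is not some $b_y$ is a limit of $b_{y_n}$, with $y_n$ tending to infinity. Since all geodesics are minimizing, it satisfies the hypothesis of (R). Moreover, $b\mapsto\nabla b(\theta)$ is continuous on $\mathcal H\setminus\{b_\theta\}$. This is because a limit of segments from $\theta$ along which $b_n$ increases at unit rate is such a segment for $\lim b_n$.

Let $m_c$ be the law of $b_y$ under $Q_o^c$. Its law under $Q^c_\theta$ is then $e^{cb(\theta)}m_c(db)$. Choose a sequence $c\downarrow1$ along which $m_c$ converges weakly, to $m$ say. For every $\theta$, the measures $e^{cb(\theta)}m_c(db)$ converge weakly to $e^{b(\theta)}m(db)$, which is therefore a probability measure.

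The open set

$$\Big\{b\in\mathcal H:\ b(\theta)>\max_{d(z,\theta)=\epsilon}b(z)\Big\}$$

contains $b_\theta$, and it contains $b_y$ only if $d(y,\theta)<\epsilon$. Its $m_c$-measure is $O(\epsilon^2)$, uniformly for $1<c\le2$. Hence $m\{b_\theta\}=0$. By the continuous mapping theorem, $\nabla b(\theta)$ is uniform under $e^{b(\theta)}m(db)$.

The model $f_\theta(b)=e^{b(\theta)}$ on $(\mathcal H,m)$ thus satisfies (C1)–(C3), with $I_F=g/2$ and $\Lambda=2$. By part (i), it has a sufficient statistic with distribution (3.5). So (3.5) is a family of probability distributions with the same scores and the same Fisher information. It satisfies (C1), because the functions $b_y$ and $-B_\xi$ belong to $\mathcal H$. ∎

## References

AKAIKE, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*. Akadémiai Kiadó, Budapest.

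AVLOGIARIS, G., MICHEAS, A.C. and ZOGRAFOS, K. (2019). A criterion for local model selection. *Sankhyā A* **81**, 406–444.

BASU, A., HARRIS, I.R., HJORT, N.L. and JONES, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

BESSON, G., COURTOIS, G. and GALLOT, S. (1995). Entropies et rigidités des espaces localement symétriques de courbure strictement négative. *Geom. Funct. Anal.* **5**, 731–799.

CAFFARELLI, L.A. and CRANDALL, M.G. (2010). Distance functions and almost global solutions of eikonal equations. *Comm. Partial Differential Equations* **35**, 391–414.

CANNARSA, P. and SINESTRARI, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, Boston.

CHEEGER, J. and EBIN, D.G. (1975). *Comparison Theorems in Riemannian Geometry.* North-Holland, Amsterdam.

GREEN, L.W. (1963). Auf Wiedersehensflächen. *Ann. of Math.* **78**, 289–299.

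HAMPEL, F.R., RONCHETTI, E.M., ROUSSEEUW, P.J. and STAHEL, W.A. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley, New York.

HOPF, E. (1948). Closed surfaces without conjugate points. *Proc. Nat. Acad. Sci. USA* **34**, 47–51.

ITOH, M. and SATOH, H. (2021). Information geometry of the space of probability measures and barycenter maps. *Sugaku Expositions* **34**, 231–253.

JABIN, P.-E., OTTO, F. and PERTHAME, B. (2002). Line-energy Ginzburg–Landau models: zero-energy states. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* **1**, 187–202.

KNIEPER, G. (1994). Spherical means on compact Riemannian manifolds of negative curvature. *Differential Geom. Appl.* **4**, 361–390.

LEDRAPPIER, F. and WANG, X. (2010). An integral formula for the volume entropy with applications to rigidity. *J. Differential Geom.* **85**, 461–477.

MCCULLAGH, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* **24**, 787–808.

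PATTERSON, S.J. (1976). The limit set of a Fuchsian group. *Acta Math.* **136**, 241–273.

PURKAYASTHA, S. (1991). A rotationally symmetric directional distribution: obtained through maximum likelihood characterization. *Sankhyā A* **53**, 70–83.

ŠEVERA, P. (2023). The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

TAKEUCHI, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku* **153**, 12–18.

WILLERTON, S. (2014). On the magnitude of spheres, surfaces and other homogeneous spaces. *Geom. Dedicata* **168**, 291–310.

YUE, C.B. (1991). Integral formulas for the Laplacian along the unstable foliation and applications to rigidity problems for manifolds of negative curvature. *Ergodic Theory Dynam. Systems* **11**, 803–819.
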